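# A Short Proof of Paninski's Theorem on Entropy Estimation From Few Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—Paninski showed that the entropy of a distribution on $m_N$ points can be estimated from $N$ independent and identically distributed (i.i.d.) samples, with mean-square error tending to zero uniformly over the distribution, whenever $N/m_N$ is bounded away from zero. We give a short, self-contained proof, using a closed-form estimator that does not depend on $m_N$. The bias bound rests on the binomial theorem and the vanishing of a derivative at an interior extremum. The same argument gives the known extension to $m_N=o(N\log N)$.**

***Index Terms*—Bias, consistency, distribution-free bounds, entropy, estimation, maximum principle.**

The entropy of a distribution $p$ on $m$ bins can be estimated from $N$ i.i.d. samples even when there are too few samples to estimate $p$ itself. Paninski conjectured this in [1] and proved it in [2]. His proof finds the uniform limit of a rescaled bias function, approximates that limit using the Stone–Weierstrass theorem and a weighted density theorem, and then diagonalizes. Valiant and Valiant [3] later located the threshold at $N\asymp m/\log m$. Wu and Yang [4] and Jiao *et al.* [5] found the minimax rate. Their upper bounds use Poisson sampling, sample splitting, and best polynomial approximation on the bins of small probability.

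The shortest earlier route we know comes from the work of Lyu and Huang on streaming algorithms [6, Lemma 3.3]. They write the entropy as an infinite series in expected numbers of distinct symbols, group the tail into blocks, and sum it. They then truncate a Chebyshev expansion of $x\log x$ [7] and bound the resulting coefficients. The proof in this correspondence needs no series for the entropy, no blocks, and no approximation theorem or expansion for $x\log x$. It treats all probabilities in $[0,1]$ at once, for every fixed $N$, and relies on no cited result.

With natural logarithms and $0\log 0=0$, write

$$H(p)=\sum_{i=1}^m\eta(p_i),\qquad \eta(x)\equiv-x\log x.$$

We prove the main theorem of [2] in the following explicit form.

*Theorem 1:* For each $N\ge1$ there is an estimator $\hat H_N$ such that, for every $m\ge1$ and every distribution $p$ on $m$ bins,

$$E(\hat H_N-H)^2<\left(\frac{8m}{N(4+\log N)}\right)^2+\frac{36}{\sqrt N}.\tag{1}$$

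In particular, if $m=m_N$ satisfies $N/m_N\ge c>0$ for all $N$, then, uniformly in $p$,

$$E(\hat H_N-H)^2<\epsilon(c,N)\equiv\frac{64}{c^2(4+\log N)^2}+\frac{36}{\sqrt N},$$

and $\epsilon(c,N)\searrow0$ as $N\to\infty$.

Because (1) holds for all $m$, the ratio $N/m_N$ may also tend to zero.

*Corollary 2:* If $m_N=o(N\log N)$, then $\hat H_N$ is uniformly consistent in mean square.

This range of $m_N$ is known [3]–[5], and by [4, Theorem 1] it cannot be enlarged. Our contribution is the proof.

As in [1], [2], we take the estimator to be a sum over bins,

$$\hat H_N\equiv\sum_{i=1}^m a_{n_i},$$

where $n_i$ is the number of samples in bin $i$. Each $n_i$ is binomial, so $E\hat H_N=\sum_iA(p_i)$, where

$$A(x)\equiv\sum_{j=0}^Na_jB_j(x),\qquad B_j(x)\equiv\binom Nj x^j(1-x)^{N-j}.$$

The choice of the $a_j$ is guided by the identity

$$\eta(x)-x\eta'(x)=x.$$

We will arrange that $A-xA'=\frac1N\sum_jb_jB_j$, where the $b_j$ can be chosen freely apart from the constraint $b_0=b_1=0$. Taking $b_j=j$ would reproduce $x$ exactly, but has $b_1=1$. We therefore cancel this one coefficient with a polynomial that is small on all of $[0,1]$.

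Put

$$L\equiv\frac{\log N}{4},\qquad \theta\equiv\frac{L}{2N-1}\in[0,1],\qquad \delta\equiv\frac{2}{N(1+L)}.$$

For $0\le j\le N$, with $0^0=1$, define

$$w_j\equiv(-\theta)^j\binom{2N}{2j}\bigg/\binom Nj,\qquad b_j\equiv j-\frac{1-w_j}{1+L}.$$

The coefficients of the estimator are $a_0\equiv0$ and

$$a_j\equiv\frac jN\sum_{k=j+1}^N\frac{b_k}{k(k-1)},\qquad 1\le j\le N.\tag{2}$$

Empty bins contribute nothing, so $\hat H_N$ does not depend on $m$.

Several ingredients have precedents. With $b_k$ replaced by $k$, formula (2) gives Zhang's estimator [8], in the form found by Schürmann [9]. Alternating corrections to such estimators go back to Grassberger [10] and Schürmann [11]. Orlitsky, Suresh, and Wu [12] gained a logarithmic factor in species estimation by damping alternating coefficients, and Hao and Orlitsky [13] controlled the bias of an entropy estimator through a derivative. Apart from the damping factor $\theta^j$, the $w_j$ are the classical coefficients of a shifted Chebyshev polynomial in the basis $B_j$ (see, e.g., [14]). We have not seen these ingredients combined as in the next two lemmas, which together bound the bias.

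*Lemma 3 (Approximating $x$ Without Singletons):* We have $b_0=b_1=0$ and $|b_j|\le j+e^L$ for all $j$. Moreover,

$$0\le x-\frac1N\sum_{j=0}^Nb_jB_j(x)\le\delta,\qquad 0\le x\le1.\tag{3}$$

*Proof:* By definition, $w_0=1$ and

$$w_{j+1}=-\theta\,\frac{2N-1-2j}{2j+1}\,w_j,\qquad 0\le j<N.$$

Thus $w_1=-L$, and so $b_0=b_1=0$. The factor multiplying $w_j$ has modulus at most $L/(j+1)$, so $|w_j|\le L^j/j!$. For $j\ge1$ this gives $|1-w_j|\le1+L^j/j!\le e^L$, and the bound on $b_j$ follows.

By the binomial theorem,

$$W(x)\equiv\sum_{j=0}^Nw_jB_j(x)=\sum_{j=0}^N\binom{2N}{2j}(-\theta x)^j(1-x)^{N-j}=\operatorname{Re}\left[\left(\sqrt{1-x}+\mathrm i\sqrt{\theta x}\right)^{2N}\right].$$

Hence $|W(x)|\le(1-x+\theta x)^N\le1$ on $[0,1]$. Since $\sum_jB_j(x)=1$ and $\sum_jjB_j(x)=Nx$, the middle expression in (3) equals

$$\frac{1-W(x)}{N(1+L)},$$

which lies in $[0,\delta]$. □

*Lemma 4 (Maximum Principle for the Bias):* For $0\le x\le1$,

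$$0\le\eta(x)-A(x)\le\delta.$$

*Proof:* The coefficients (2) satisfy

$$a_j-j(a_j-a_{j-1})=\frac{b_j}{N},\qquad 1\le j\le N.\tag{4}$$

For $j=1$ both sides vanish. For $j\ge2$ the left side is $ja_{j-1}-(j-1)a_j$, in which all terms of the two sums cancel except the one with $k=j$.

Differentiation gives $xB_j'=jB_j-(j+1)B_{j+1}$, with $B_{N+1}\equiv0$. Therefore $xA'=\sum_{j=1}^Nj(a_j-a_{j-1})B_j$. By (4) and $a_0=b_0=0$,

$$A-xA'=\frac1N\sum_{j=0}^Nb_jB_j.$$

Let $f\equiv\eta-A$. Since $\eta-x\eta'=x$, inequality (3) says that

$$0\le f(x)-xf'(x)\le\delta,\qquad 0<x<1.$$

So $f$ takes a value in $[0,\delta]$ at every interior point where $f'=0$. At the endpoints, $f(0)=-a_0=0$ and $f(1)=-a_N=0$. Being continuous on $[0,1]$ and differentiable inside, $f$ attains its maximum and its minimum at points of these two kinds. Both extremes therefore lie in $[0,\delta]$. □

*Proof: (Theorem 1):* Summing Lemma 4 over the bins gives

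$$0\le H-E\hat H_N\le m\delta=\frac{8m}{N(4+\log N)}.$$

For the variance, let $D\equiv\max_{1\le j\le N}|a_j-a_{j-1}|$. By (4) and (2),

$$N(a_j-a_{j-1})=\sum_{k=j+1}^N\frac{b_k}{k(k-1)}-\frac{b_j}{j}.$$

Insert $|b_k|\le k+e^L$, and use $\sum_{k=2}^N\frac1{k-1}\le1+\log N$ and $\sum_{k\ge2}\frac1{k(k-1)}=1$. Since $\log N=4L\le4(e^L-1)$, we obtain

$$ND\le2+\log N+2e^L<6e^L=6N^{1/4}.$$

What remains is the standard bounded-differences argument [15], applied to entropy in [16], [1]. Changing one of the samples $X_1,\dots,X_N$ moves at most two counts, each by one, and so changes $\hat H_N$ by at most $2D$. Let $M_t\equiv E(\hat H_N\mid X_1,\dots,X_t)$. By independence, once $X_1,\dots,X_{t-1}$ are fixed, $M_t$ ranges over an interval of length at most $2D$. Hence $E(M_t-M_{t-1})^2\le D^2$. Martingale increments are orthogonal, so

$$\operatorname{Var}(\hat H_N)\le ND^2<\frac{36}{\sqrt N}.$$

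Adding the squared bias proves (1). The second assertion follows from $m_N/N\le1/c$. □

*Proof: (Corollary 2):* If $m_N=o(N\log N)$, both terms on the right of (1) tend to zero, and neither depends on $p$. □

For fixed $c$ and $m_N=\lfloor N/c\rfloor$, the lower bound in [4, Theorem 1] shows that the order $(\log N)^{-2}$ of $\epsilon(c,N)$ is the best possible. The term $36/\sqrt N$ was chosen for ease of proof. It is larger than the term $(\log m)^2/N$ in the minimax rate of [4], [5], so (1) does not recover that rate when $N$ is much larger than $m$.
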